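# On the Number of Criteria Needed to Determine the Pareto Set of Linear and Convex Quadratic Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** An objective of a multicriteria problem is nonessential if deleting it leaves the Pareto set unchanged. We determine the complexity of recognizing such objectives when the number of variables is part of the input. For linear objectives on a polytope the question is polynomial with two criteria and coNP-complete with three or more. Deciding whether $k$ of the given linear objectives determine the Pareto set is $\Sigma_2^p$-complete, and it is coNP-hard to tell whether two suffice or all are needed. For strongly convex quadratic objectives, recognizing a nonessential objective is $\forall\mathbb R$-complete, even without constraints. Deciding whether $k$ weighted sums of such objectives reproduce the Pareto set on a box is $\exists\forall\mathbb R$-complete. On the positive side, in unconstrained strongly convex quadratic problems with generic linear terms, all nonessential objectives can be deleted at once.

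**Keywords.** Multicriteria optimization, Pareto set, nonessential objectives, objective reduction, computational complexity.

## 1 Introduction

Multicriteria models often contain more objectives than are needed to describe their solutions. Every additional objective makes the Pareto set harder to compute and to present. One would therefore like to know which objectives can be left out and how many must remain.

Gal and Leberling [1] raised this question for linear problems in 1977. An objective is called nonessential if its removal does not change the Pareto set. Conditions and procedures for finding such objectives were developed in [1], by Malinowska and Torres [3] and by Thoai [4]. Gal and Hanne [2] examined the effect of their removal on decision methods. Dempe, Eichfelder and Fliege [5] studied the replacement of objectives by weighted sums. Brockhoff and Zitzler [6] proved that it is NP-hard to find a smallest set of objectives preserving the dominance relation on an explicitly listed finite set. In their setting a proposed set is easy to test, and a greedy method gives a logarithmic approximation. To our knowledge the complexity of the original question has not been determined.

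A second line of work treats one point at a time. Ward [7] and Malivert and Boissard [8] showed that, under convexity assumptions, weak Pareto optimality in $n$ variables is decided by subproblems with at most $n+1$ criteria. Ehrgott and Nickel [9] obtained a corresponding result for Pareto optimality in two variables. These subproblems vary with the point. Indeed, [9] contains an example with linear and convex quadratic objectives none of which is nonessential.

We ask for one subproblem that serves all points, for these two kinds of objectives. Pareto optimality of a given point can be tested by linear programming in all problems below. The global questions have the following complexity when the number of variables is part of the input.

| Problem class | Question | Complexity |
|---|---|---|
| linear, two criteria | Is a given objective nonessential? | polynomial |
| linear, any fixed number $Q\ge3$ of criteria | Is a given objective nonessential? | coNP-complete |
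| linear | Do $k$ of the objectives give the same Pareto set? | $\Sigma_2^p$-complete |
| strongly convex quadratic, unconstrained | Is a given objective nonessential? | $\forall\mathbb R$-complete |
| strongly convex quadratic, on a box | Do $k$ weighted sums give the same Pareto set? | $\exists\forall\mathbb R$-complete |

In particular, unless NP = coNP, nonessential linear objectives have no characterization by multipliers or other certificates that can be checked in polynomial time.

The linear results follow from a realization theorem which prescribes the Pareto sets of exponentially many subproblems simultaneously. It builds on ideas from parametric linear programming. Murty [10] showed that parametric solution paths can be exponentially long, and Disser and Skutella [11] encoded NP-hard problems in such paths. Hempel, Goulart and Lygeros [12] represented piecewise affine functions by parametric linear programs. The covering problem that we realize is a form of the succinct set cover problem of Umans [13].

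Section 2 contains the definitions and all upper bounds. Linear objectives are treated in Section 3, with main result Theorem 3.2. Section 4 contains the main result for quadratic objectives (Theorem 4.1) and the positive result for generic problems (Theorem 4.2). Examples follow in Section 5 and conclusions in Section 6.

## 2 Nonessential Objectives and Determining Sets

We consider the problem

$$\min_{x\in\mathcal X}\ (f^1(x),\dots,f^Q(x))\tag{MOP}$$

with $\emptyset\ne\mathcal X\subseteq\mathbb R^n$ and $Q\ge2$. Let $\mathcal Q=\{1,\dots,Q\}$ and $\emptyset\neq\mathcal J\subseteq\mathcal Q$. With respect to the objectives in $\mathcal J$, a point $x\in\mathcal X$ is

- strictly Pareto optimal if no other feasible point is at least as good in all of them,
- Pareto optimal if no feasible point is at least as good in all of them and better in one,
- weakly Pareto optimal if no feasible point is better in all of them.

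We write $\mathcal X_{Par}(\mathcal J)$ for the set of Pareto optimal points, and $\mathcal X_{Par}=\mathcal X_{Par}(\mathcal Q)$.

A set $\mathcal J$ is *determining* if $\mathcal X_{Par}(\mathcal J)=\mathcal X_{Par}$. The objective $f^q$ is *nonessential* if $\mathcal Q\setminus\{q\}$ is determining, and *essential* otherwise. Let $\kappa$ be the least size of a determining set. Let $\kappa^*$ be the least number of convex combinations of the objectives whose Pareto set on $\mathcal X$ is $\mathcal X_{Par}$. Then $\kappa^*\le\kappa\le Q$.

We call (MOP) *linear* if $\mathcal X$ is a polytope and the objectives are linear. We call it *quadratic* if $\mathcal X$ is $\mathbb R^n$ or a box and the objectives are quadratic with positive definite Hessians. In complexity statements all data are rational, and polytopes are given by inequalities. The next lemma is standard, see [14].

**Lemma 2.1**

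1. *In a linear problem, $x\in\mathcal X_{Par}(\mathcal J)$ if and only if $x$ minimizes over $\mathcal X$ a weighted sum of the $f^q$, $q\in\mathcal J$, with positive weights.*
2. *In a quadratic problem the three notions of optimality coincide. Moreover, $x\in\mathcal X_{Par}(\mathcal J)$ if and only if $x$ minimizes over $\mathcal X$ a convex combination of the $f^q$, $q\in\mathcal J$. In particular $\mathcal X_{Par}(\mathcal J)$ increases with $\mathcal J$.*

The classes $\forall\mathbb R$ and $\exists\forall\mathbb R$ consist of the problems that reduce in polynomial time to deciding sentences over the ordered field $\mathbb R$ with the indicated quantifier blocks. They contain coNP and $\Sigma_2^p$, respectively. An *open formula* is built with $\wedge$ and $\vee$ from inequalities $p>0$, where each $p$ is an integer polynomial written as a sum of monomials with unary exponents. We use two known results.

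**Theorem 2.1** *For open formulas $\Psi$ the following hold.*

1. *Deciding $\forall y\in[-1,1]^d:\neg\Psi(y)$ is $\forall\mathbb R$-complete.*
2. *Deciding $\exists s\in[-1,1]^k\ \forall y\in[-1,1]^d:\neg\Psi(s,y)$ is $\exists\forall\mathbb R$-complete.*

Part 1 follows from the work of Mnëv [15] and Shor [16], since a planar point configuration in general position can be scaled into a box. The problem in part 2 was studied by D'Costa et al. [17]. Its completeness for $\exists\forall\mathbb R$ is due to Schaefer and Štefankovič [18].

**Lemma 2.2**

1. *For linear problems, testing whether $\mathcal J$ is determining is in coNP, and testing $\kappa\le k$ is in $\Sigma_2^p$.*
2. *For quadratic problems, testing whether $\mathcal J$ is determining is in $\forall\mathbb R$, and testing $\kappa^*\le k$ is in $\exists\forall\mathbb R$.*
3. *Testing whether $\mathcal J$ is determining is polynomial for linear problems with $Q=2$, for both classes with $n$ fixed, and for unconstrained quadratic problems with $Q$ fixed.*

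**Proof.**

1. By Lemma 2.1 both Pareto sets are unions of faces. If they differ, the relative interior of some face lies in one and misses the other. An average of at most $n+1$ vertices gives a point of polynomial size in this relative interior. Its Pareto optimality for either set of objectives is tested by a linear program. Guessing $\mathcal J$ gives the second claim.

2. Pareto optimality is expressed by a universal formula through its definition. It is also expressed by an existential formula through Lemma 2.1 and the first order conditions. Hence equality of two Pareto sets is a universal statement. For $\kappa^*$ we may assume $k\le Q$ and quantify the weights existentially.

3. Let $Q=2$. The Pareto set contains a minimizer of $f^2$. If $\{1\}$ is determining, this point minimizes both objectives, and hence so does every Pareto point. Thus $\{1\}$ is determining exactly when every minimizer of $f^1$ minimizes $f^2$, which linear programming decides.

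   For the other cases, recall that sentences in a fixed number of real variables can be decided in time polynomial in the number, degrees and bit size of their polynomials [19]. For fixed $n$ the definition is such a sentence. In the unconstrained quadratic case, Cramer's rule expresses the minimizer $x(\lambda)$ of $\sum\lambda_qf^q$ by quotients of polynomials of degree at most $n$. For fixed $Q$ these can be computed in polynomial time by interpolation. It remains to decide whether every $x(\lambda)$ equals some $x(\lambda')$ with $\lambda'$ supported in $\mathcal J$. This sentence has at most $2Q$ variables. □

## 3 Linear Objectives

We shall use two objectives to trace a path along which a prescribed computation is carried out. Each further objective attaches a strip to this path, and the height of the strip is an output of the computation.

A *max-program* is a list of rational affine functions $\ell_1,\dots,\ell_N$. It defines functions on $[-1,1]$ by

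$$g_i(t)=\max\{0,\ \ell_i(t,g_1(t),\dots,g_{i-1}(t))\},\qquad i=1,\dots,N.$$

A real quantity can be stored as the difference of its positive and negative parts. Max-programs can therefore evaluate affine functions, absolute values, maxima and minima with a constant number of steps per operation.

Let $L\ge1$ be an integer bounding the sum of the absolute values of the coefficients of each $\ell_i$, including the constant term. By induction, $g_i$ is $L^i$-Lipschitz and takes values in $[0,L^i]$. Put $g=(g_1,\dots,g_N)$ and

$$U=L^N,\qquad \Phi(y)=\sum_{i=1}^N(2L+1)^{N-i}y_i .$$

**Lemma 3.1** *If $t\in[-1,1]$ and $y_i\ge\max\{0,\ell_i(t,y_1,\dots,y_{i-1})\}$ for all $i$, then*
$$\Phi(y)\ge\Phi(g(t))+\|y-g(t)\|_1 .$$

**Proof.** Let $e_i=y_i-g_i(t)$ and $w_i=(2L+1)^{N-i}$. The assumption gives $e_i\ge-L\sum_{h<i}|e_h|$, and so $e_i\ge|e_i|-2L\sum_{h<i}|e_h|$. Consequently

$$\sum_iw_ie_i\ \ge\ \sum_h|e_h|\Big(w_h-2L\sum_{i>h}w_i\Big)=\sum_h|e_h| .\qquad\square$$

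**Theorem 3.1** *Let a max-program and $m\ge1$ of its functions $c_j=g_{i(j)}$, $j=1,\dots,m$, be given. One can construct in polynomial time a linear problem with objectives $f^+,f^-,f^1,\dots,f^m$ for which there is a continuous injection $\gamma:[-1,1]\times[0,U]\to\mathcal X$ with the following properties.*

1. *For every $\mathcal J\subseteq\{1,\dots,m\}$,*
$$\mathcal X_{Par}(\{+,-\}\cup\mathcal J)=\Big\{\gamma(t,z):\ -1\le t\le1,\ \ 0\le z\le\max_{j\in\mathcal J}c_j(t)\Big\},$$
*where the empty maximum is $0$. The strict and weak Pareto sets of this subproblem are the same set.*
2. *Every determining set contains $+$ and $-$.*

**Proof.** The variables are $t,v,y_1,\dots,y_N,z,z_1,\dots,z_m$. The polytope $\mathcal X$ is defined by

$$-v\le t\le v\le1,\qquad 0\le y_i\le U,\qquad y_i\ge\ell_i(t,y_1,\dots,y_{i-1}),$$
$$0\le z_j\le z\le U,\qquad z_j\le y_{i(j)} .$$

Let $\gamma(t,z)$ be the point with the given $t$ and $z$ and with $v=|t|$, $y=g(t)$, $z_j=\min\{z,c_j(t)\}$. Put $\alpha=m+1$ and $\Lambda=3\alpha U(2L+1)^N$, and define

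$$H=3\alpha\,\Phi(y)+2\Lambda v+\alpha z-\sum_{j=1}^mz_j,\qquad f^\pm=H\pm9\Lambda t,\qquad f^j=H-2\alpha z_j .$$

All numbers have polynomial size.

*Step 1. A feasible point $x$ outside the image of $\gamma$ is worse in every objective than the point $\bar x=\gamma(t,z)$ with the same $t$ and $z$.*

Let $e=\|y-g(t)\|_1$. Then $v\ge\bar v$ and $z_j\le\bar z_j+e$. In every objective $f$ the coefficients of the $z_j$ are negative, and their absolute values add up to at most $3\alpha-1$. Lemma 3.1 gives
$$f(x)-f(\bar x)\ge3\alpha e-(3\alpha-1)e=e .$$
If $e=0$, one of the inequalities $v\ge\bar v$ and $z_j\le\bar z_j$ is strict, and again $f(x)>f(\bar x)$.

From now on we regard $H$ and the objectives as functions of $(t,z)$ through $\gamma$. They have two properties.

- (a) For fixed $z$, each of $H,f^1,\dots,f^m$ is the sum of $2\Lambda|t|$ and a $\Lambda$-Lipschitz function of $t$. Indeed, the remaining terms have Lipschitz constant at most $3\alpha U\big(1+\sum_i(2L+1)^{N-i}\big)\le\Lambda$.
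- (b) For fixed $t$, the slopes of $H$ in $z$ lie between $1$ and $\alpha$. On $[0,c_j(t)]$ the slopes of $f^j$ are at most $-\alpha$.

Fix $\mathcal J$ and write $c=\max_{j\in\mathcal J}c_j$.

*Step 2. If $z>c(t)$, then $\gamma(t,z)$ is not weakly Pareto optimal for $\{+,-\}\cup\mathcal J$.*

The point $\gamma(t,c(t))$ has smaller $H$, the same $t$, and the same $z_j$ for all $j\in\mathcal J$.

*Step 3. If $z\le c(t)$, then $\gamma(t,z)$ is strictly Pareto optimal for $\{+,-\}\cup\mathcal J$.*

By Step 1 it suffices to consider a competitor $\gamma(t',z')$ which is at least as good in these objectives. From $f^+$ and $f^-$ we get $H(t',z')-H(t,z)\le-9\Lambda|t'-t|$. By (a),

$$H(t,z')-H(t,z)\le-6\Lambda|t'-t| .\tag{1}$$

If $z'\ge z$, then (b) and (1) force $(t',z')=(t,z)$. If $z'<z$, they give $6\Lambda|t'-t|\le\alpha(z-z')$. In this case $z>0$, so there is $j\in\mathcal J$ with $z\le c_j(t)$. Then

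$$f^j(t',z')-f^j(t,z)\ge\alpha(z-z')-3\Lambda|t'-t|\ge\tfrac\alpha2(z-z')>0,$$

a contradiction. Steps 1 to 3 prove the first assertion.

Finally, $\gamma(-1,0)$ and $\gamma(1,0)$ belong to $\mathcal X_{Par}$. By (a), $\gamma(0,0)$ is better than the first point in every objective except $f^+$, and better than the second in every objective except $f^-$. This proves the second assertion. □

A single real parameter is enough to run through all inputs of a Boolean circuit.

**Lemma 3.2** *Given Boolean circuits $C_1,\dots,C_m$ on $\{0,1\}^d$, one can construct in polynomial time a linear problem with $m+2$ objectives whose determining sets are exactly the sets $\{+,-\}\cup\mathcal J$ with*
$$\bigvee_{j\in\mathcal J}C_j\equiv\bigvee_{j=1}^mC_j .\tag{2}$$

**Proof.** We use the familiar device of repeatedly folding an interval. Define

$$u_1=t,\qquad u_{i+1}=3|u_i|-2,\qquad b_i=\min\{1,\max\{0,\tfrac12+3u_i\}\},$$
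$$s=\max\Big\{0,\ \min_{i\le d}|u_i|-\tfrac16\Big\}.$$

Extend $C_j$ to $[0,1]^d$ by evaluating $\wedge,\vee,\neg$ as minimum, maximum and $u\mapsto1-u$. Put $c_j=\min\{s,C_j(b)\}$. These functions are computed by a max-program of polynomial size.

If $s(t)=0$, all $c_j(t)$ vanish. If $s(t)>0$, then $b(t)\in\{0,1\}^d$, and $c_j(t)=s(t)\,C_j(b(t))$ because $s(t)\le1$.

Every Boolean vector occurs as $b(t)$ with $s(t)>0$. To see this, take $u_d=\pm1$ and $u_i=\pm(u_{i+1}+2)/3$ with the required signs. Then $\frac13\le|u_i|\le1$ for all $i$.

Hence (2) is equivalent to $\max_{j\in\mathcal J}c_j\equiv\max_{j\le m}c_j$, and Theorem 3.1 applies. □

Apart from the two fixed objectives, every nonempty family of subsets of $\{1,\dots,m\}$ that is closed under taking supersets therefore occurs as the family of determining sets. For each set outside the family, provide an input accepted by exactly the circuits not in that set.

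We can now state the main result on linear problems.

**Theorem 3.2** *For linear problems, with $n$ part of the input, the following hold.*

1. *Deciding whether a given objective is nonessential is polynomial for $Q=2$ and coNP-complete for every fixed $Q\ge3$.*
2. *For $Q\ge3$, fixed or part of the input, it is coNP-hard to distinguish problems with $\kappa=2$ from problems with $\kappa=Q$ and $\kappa^*\ge(Q-2)/4$.*
3. *With $Q$ and $k$ part of the input, deciding $\kappa\le k$ is $\Sigma_2^p$-complete.*

**Proof.** The upper bounds are in Lemma 2.2.

Let $C$ be a circuit and $m=Q-2$. Let $C_j$ accept the pair $(b,j')$ if and only if $C(b)=1$ and $j'=j$, and apply Lemma 3.2. If $C$ is unsatisfiable, the determining sets are all sets containing $+$ and $-$. Thus $\kappa=2$ and $f^1$ is nonessential. If $C$ is satisfiable, no proper subset is determining. Thus $\kappa=Q$ and $f^1$ is essential.

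To bound $\kappa^*$ in the satisfiable case, fix $j$ and choose $t$ with $c_j(t)>0$. All other $c_{j'}(t)$ vanish. Along $z\in[0,c_j(t)]$, a convex combination with weight $\mu$ on $f^j$ has slope $\alpha-1-2\alpha\mu$. This is positive if $\mu<\frac14$. Since $\gamma(t,c_j(t))$ must remain Pareto optimal, one of the combinations must give $f^j$ weight at least $\frac14$. A combination can do so for at most four indices, so $\kappa^*\ge m/4$. This proves parts 1 and 2.

For part 3, consider a sentence $\exists a\in\{0,1\}^r\ \forall b\in\{0,1\}^d:\psi(a,b)$ with $r\ge1$. We use $2r$ circuits $C_{i,\sigma}$, where $i\le r$ and $\sigma\in\{0,1\}$. Their inputs encode either an index or a pair $(a,b)$. The circuit $C_{i,\sigma}$ accepts the index $i$, the pairs for which $\psi(a,b)$ is false and $a_i\ne\sigma$, and nothing else.

Every index and every falsifying pair is accepted by some circuit. A set of at most $r$ circuits accepting all indices has the form $\{C_{i,a_i^*}:i\le r\}$. It accepts all falsifying pairs exactly when no such pair has $a=a^*$. Hence $\kappa\le r+2$ if and only if the sentence is true. □

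The proof of Theorem 3.1 shows that these hardness results also hold if the weak or the strict Pareto set is to be preserved.

## 4 Convex Quadratic Objectives

Suppose $\mathcal X=\mathbb R^n$ and all Hessians equal the identity. Then the Pareto set is the convex hull of the individual minimizers, and nonessential objectives are found by linear programming. We show that arbitrarily small differences between the Hessians make the test $\forall\mathbb R$-complete. The proof passes through a covering problem.

A *family* consists of rational affine maps $A_1,\dots,A_m:\mathbb R^l\to\mathbb R^p$. For a probability vector $\mu\in\mathbb R^m$ we write $A_\mu=\sum\mu_jA_j$. We say that $\mu$ *works at* $t$ if $A_\mu(t)\ge0$ componentwise. A nonempty finite set $M$ of probability vectors is a *cover* if at every $t\in[-1,1]^l$ some element of $\operatorname{conv}M$ works.

Separating a polytope from the nonnegative orthant shows that $M$ fails to be a cover if and only if the system

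$$\langle w,A_\mu(t)\rangle<0\quad(\mu\in M),\qquad w\ge0,\quad t\in[-1,1]^l\tag{3}$$

has a solution.

Let $\Psi(s,y)$ be an open formula with $s\in\mathbb R^k$ and $y\in\mathbb R^d$, where $k\ge0$ and $d\ge1$. We call $s\in[-1,1]^k$ *good* if $\Psi(s,y)$ is false for all $y\in[-1,1]^d$.

**Lemma 4.1** *From $\Psi$ one can construct in polynomial time a family and a partition of its indices into groups with the following properties.*

1. *If $k=0$, the unit vectors form a cover if and only if $\Psi$ has no solution in $[-1,1]^d$.*
2. *If $k\ge1$, the unit vectors form a cover. A cover consisting of exactly one vector supported in each group exists if and only if there is a good $s$.*

**Proof.** We first evaluate $\Psi$ by a sequence $\xi_1,\dots,\xi_N$ of polynomial length. Its first $k+d$ members are $s$ and $y$. Each later $\xi_i$ is one of

$$1,\qquad-\xi_u,\qquad\tfrac12(\xi_u+\xi_v),\qquad\xi_u\xi_v,\qquad\max\{\xi_u,\xi_v\}\qquad(u,v<i).$$

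These operations produce dyadic constants, a positive multiple of each polynomial in $\Psi$, and minima and maxima for $\wedge$ and $\vee$. So we can arrange that $F(s,y):=\xi_N$ is positive exactly when $\Psi(s,y)$ holds. Each operation preserves $[-1,1]$ and is 2-Lipschitz there in the maximum norm.

Next we form a system of strict inequalities. Its unprimed variables $t_i,\theta_i$ $(i\le N)$, $\rho_i$ $(i\le k)$ and $\delta$ range over $[-1,1]$. Its primed variables $t_i'$ and $\rho_i'$ range over $[-1,\infty)$. An inequality with an absolute value stands for two inequalities.

- (a) $1>0$, $\ t_N>3^N\delta$, $\ |t_i'-t_i|<\delta$ for $i\le N$, and $\rho_i\rho_i'>\frac12$ for $i\le k$.
- (b) For the first four operations, $|t_i-E_i|<\delta$, where $E_i$ is $1$, $-t_u$, $\frac12(t_u+t_v)$ or $t_ut_v'$, respectively. For a maximum,
$$t_i>t_u-\delta,\qquad t_i>t_v-\delta,\qquad t_i<\tfrac{1+\theta_i}2\,t_u'+\tfrac{1-\theta_i}2\,t_v'+\delta .$$
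- (c) For $i\le k$ and $\sigma=\pm1$: $\ \rho_i'(\sigma-t_i)>-\delta$.
- (d) For $i\le k$ and $\sigma=\pm1$: $\ \rho_i'(t_i-\sigma)>-\delta$.

Every inequality in (a) and (b) is a group by itself. For each $i$, the two inequalities in (c) form a group, and so do the two in (d).

Each inequality is affine in the primed variables and affine in the unprimed ones. Multiply it by a new variable $w_0$ and put $w=\big(w_0,\,w_0(1+t'),\,w_0(1+\rho')\big)$. It then takes the form $\langle w,A_j\rangle<0$, with $A_j$ affine in the unprimed variables. This defines the family.

The inequality $1>0$ becomes $w_0>0$. Hence (3) for the unit vectors is equivalent to (a)–(d). Choosing one probability vector in each group amounts to choosing $\sigma^+,\sigma^-\in[-1,1]^k$. For such a choice, (3) is equivalent to (a), (b) and

$$\rho_i'(\sigma_i^+-t_i)>-\delta,\qquad\rho_i'(t_i-\sigma_i^-)>-\delta\qquad(i\le k).\tag{4}$$

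We need two observations.

*(i) If $F(s,y)>0$ at a point of the cube, then (a) and (b) have a solution with $t_i=s_i$ for $i\le k$ and arbitrarily prescribed $\rho_i'\in\{-1,1\}$.*

Take $t_i=t_i'=\xi_i$, $\rho_i=\rho_i'$, suitable $\theta_i=\pm1$, and $\delta=F(s,y)/(2\cdot3^N)$.

*(ii) If a solution of (a) and (b) satisfies $|t_i-s_i|\le2\delta$ for $i\le k$, where $s\in[-1,1]^k$, then $F(s,y)>0$ for $y=(t_{k+1},\dots,t_{k+d})$.*

By (a) and (b), each later $t_i$ is within $2\delta$ of the result of its operation applied to $t_u,t_v$. Induction gives $|t_i-\xi_i|\le3^i\delta$. Hence $F(s,y)\ge t_N-3^N\delta>0$.

For $k=0$ these observations prove part 1.

Let $k\ge1$. Every solution of (a) has $|\rho_i'|>\frac12$ and $0<\delta<\frac13$. Together with (c) and (d) this would give $|t_1-\sigma|<\frac23$ for both $\sigma=\pm1$, which is impossible. So the unit vectors form a cover.

If $s$ is good, choose $\sigma^+=\sigma^-=s$. A solution of (a), (b) and (4) would have $|t_i-s_i|<2\delta$, contradicting (ii). So this choice is a cover.

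Conversely, suppose $\sigma^+$ is not good. Apply (i) with $s=\sigma^+$ and with signs satisfying $\rho_i'(\sigma_i^+-\sigma_i^-)\ge0$. Then (4) holds as well, so the choice is not a cover. □

The next lemma forces a cover to use every group separately.

**Lemma 4.2** *Given a family and a partition of its indices into groups, one can construct in polynomial time a second family on the same indices. Its covers are exactly those covers of the first family which contain, for each group, a vector supported in that group.*

**Proof.** Let $\beta$ bound all $\|A_j(t)\|_\infty$ on the cube, and let $\mathbf 1$ be the all-ones vector. Introduce a parameter $\tau_G\in[-1,1]$ for each group $G$. The new vector $\hat A_j(t,\tau)$ has two blocks. The first is
$$A_j(t)+\beta\sum_G(1+\tau_G)\,\mathbf 1 .$$
The second has an entry for each ordered pair $(G,G')$ of groups. This entry is $1+\tau_G-\tau_{G'}$ if $j\in G$, and $0$ otherwise.

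Let $M$ be a cover of the new family. Taking all $\tau_G=-1$ shows that it is a cover of the old one. Now take $\tau_{G'}=1$ for one group and $\tau_G=-1$ for the others. The entries $(G,G')$ show that a working vector must be supported in $G'$. Since $\operatorname{conv}M$ contains such a vector, so does $M$.

Conversely, let $M$ have the stated properties. If all $\tau_G\le0$, the second block is nonnegative, and a vector that works for the old family still works. Otherwise the first block is nonnegative for every $\mu$. Then a member of $M$ supported in a group with largest $\tau_G$ works. □

We now turn a family into objectives. Let $n=l+p+1$, write $x=(t,z,\zeta)\in\mathbb R^l\times\mathbb R^p\times\mathbb R$, and let $e_1,\dots,e_n$ be the standard basis. Put

$$a_n=(-3\cdot\mathbf 1,0,0),\qquad a_i=a_n+6n\,e_i\ \ (i\le l),\qquad a_i=a_n-6n\,e_i\ \ (l<i<n).$$

These points have nonpositive $z$-part and last coordinate zero. Their convex hull contains $D=[-3,3]^l\times[-3,0]^p\times\{0\}$. Define

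$$b^i(x)=\tfrac12\|x-a_i\|^2\quad(i\le n),\qquad f^j(x)=\tfrac12\|x\|^2-\zeta-h_j(x)\quad(j\le m),$$

where $h_j(x)=\varepsilon\langle z,A_j(t)\rangle$. Fix $0<\eta<1$. We choose a rational $\varepsilon>0$ of polynomial size such that each Hessian $\nabla^2h_j$ has spectral norm at most $\eta$ and

$$\|\nabla h_j(x)\|_\infty\le\frac{1+\|x\|_\infty}{1+6n}\qquad\text{for all }x.\tag{5}$$

Finally let

$$B=[-1,1]^l\times[-1,0]^p\times[0,\tfrac12],\qquad f^0(x)=\tfrac12\|x-\tfrac12e_n\|^2 .$$

**Lemma 4.3**

1. *Suppose that some vector works at each $t\notin[-1,1]^l$. In the problem with objectives $b^1,\dots,b^n,f^0,f^1,\dots,f^m$ on $\mathbb R^n$, the objective $f^0$ is nonessential if and only if the unit vectors form a cover.*
2. *Suppose that the unit vectors form a cover. For the problem with objectives $b^1,\dots,b^n,f^1,\dots,f^m$ on $B$,*
$$\kappa^*=n+\min\{|M|:\ M\text{ is a cover}\}.$$

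**Proof.** Write $Tf(x)=x-\nabla f(x)$ and $f^\mu=\sum\mu_jf^j$. The operator $T$ commutes with convex combinations. We have $Tb^i=a_i$ and $Tf^0=\frac12e_n$. The vector $Tf^\mu(x)=e_n+\sum\mu_j\nabla h_j(x)$ has $z$-part $\varepsilon A_\mu(t)$ and last coordinate $1$. Two facts follow for $x=(t,z,\zeta)$.

*(A) If $\|x\|_\infty\le6n$ and $\mu$ works at $t$, then $B\subseteq\operatorname{conv}\{a_1,\dots,a_n,Tf^\mu(x)\}$.*

By (5), the $t$-entries of $Tf^\mu(x)$ lie in $[-1,1]$ and its $z$-entries in $[0,1]$. So for $\bar x\in B$ with last coordinate $\bar\zeta$, the point $(\bar x-\bar\zeta\,Tf^\mu(x))/(1-\bar\zeta)$ lies in $D$.

*(B) If a convex combination of the $a_i$ and the $Tf^\mu(x)$, $\mu\in M$, has nonnegative $z$-part and positive last coordinate, then some element of $\operatorname{conv}M$ works at $t$.*

This holds because the $Tf^\mu(x)$ have positive total weight, while the $a_i$ contribute a nonpositive $z$-part.

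1. By Lemma 2.1, a point $x$ is Pareto optimal on $\mathbb R^n$ for a set of objectives exactly when it lies in the convex hull of their vectors $Tf(x)$. By (5), such a point satisfies
$$\|x\|_\infty\le\max\Big\{6n,\ \frac{1+\|x\|_\infty}{1+6n}\Big\},$$
and hence $\|x\|_\infty\le6n$.

   If the unit vectors form a cover, some vector works at every $t\in\mathbb R^l$. At each Pareto point, (A) then shows that $Tf^0=\frac12e_n\in B$ lies in the convex hull of the other vectors. So $f^0$ is nonessential.

   Otherwise no vector works at some $t\in[-1,1]^l$. The point $(t,0,\frac14)$ is the midpoint of $\frac12e_n$ and $(2t,0,0)\in D$, so it is Pareto optimal. By (B) it is not Pareto optimal once $f^0$ is deleted.

2. Let $M$ be a cover. By (A), each $x\in B$ is a stationary point of a convex combination of the $b^i$ and the $f^\mu$, $\mu\in M$. These $n+|M|$ functions therefore have Pareto set $B$. In particular $\mathcal X_{Par}=B$ and $\kappa^*\le n+|M|$.

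   Conversely, take $\kappa^*$ convex combinations with Pareto set $B$. Each has the form $(1-u)b+uf^\mu$ with $u\in[0,1]$, where $b$ is a convex combination of the $b^i$. Let $M$ be the set of vectors $\mu$ occurring with $u>0$. At a minimizer $x$ of $f$ over $B$ we have $Tf(x)_i\ge x_i$ unless $x_i$ is at its lower bound. Likewise $Tf(x)_i\le x_i$ unless $x_i$ is at its upper bound.

   Apply this first to the Pareto points $(t,0,\frac12)$ with $t\in[-1,1]^l$. Fact (B) shows that $M$ is a cover.

   Next let $x$ lie in the relative interior of the facet $\zeta=0$. The last coordinate of the corresponding vector $Tf(x)$ is at most $0$. So only combinations with $u=0$ have positive weight, and $Tf(x)=x$. For these combinations the vectors $Tb$ are constant. Their convex hull contains an $(n-1)$-dimensional set, so there are at least $n$ of them. Hence $\kappa^*\ge n+|M|$. □

The three lemmas give the main result on quadratic problems.

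**Theorem 4.1** *For quadratic problems, with $n$ and $Q$ part of the input, the following hold.*

1. *For $\mathcal X=\mathbb R^n$, deciding whether a given objective is nonessential is $\forall\mathbb R$-complete.*
2. *For $\mathcal X$ a box, deciding whether $\kappa^*$ is at most a given integer is $\exists\forall\mathbb R$-complete.*

*Both statements remain true if all Hessians are required to lie within a fixed distance $\eta>0$ of the identity.*

**Proof.** Membership was shown in Lemma 2.2. For hardness we reduce from the two problems of Theorem 2.1.

1. Take the family of Lemma 4.1 with $k=0$, and let $t\in\mathbb R^l$ now denote all its parameters. Append the $2l$ maps $(\pm t_i-1)\mathbf 1$. At each $t$ outside the cube one of them is nonnegative.

   Appending these maps does not change whether the unit vectors form a cover. Indeed, if (3) has a solution, it has one with $t$ in the interior of the cube. There all new vectors have negative entries, and $w\ne0$, so the enlarged system is solvable too. The converse is clear. By Lemmas 4.1 and 4.3, $f^0$ is nonessential exactly when $\Psi$ has no solution in $[-1,1]^d$.

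2. Take the family of Lemma 4.1 with $k\ge1$, let $r$ be its number of groups, and apply Lemma 4.2. The unit vectors still form a cover. A cover with at most $r$ elements must consist of one vector supported in each group, and so it exists exactly when there is a good $s$. By Lemma 4.3 this is equivalent to $\kappa^*\le n+r$. □

In general, testing the objectives one by one does not identify a smallest determining set. For almost all unconstrained quadratic problems it does. The proof uses Ward's idea [7] that the boundary of the Pareto set is generated by at most $n$ objectives at a time and determines the interior.

**Theorem 4.2** *Fix positive definite matrices $H_1,\dots,H_Q$. Let $\mathcal X=\mathbb R^n$ and $f^q(x)=\frac12\langle x,H_qx\rangle-\langle c_q,x\rangle$. For all $c=(c_1,\dots,c_Q)$ outside a set of measure zero, the essential objectives form a determining set which is contained in every other determining set.*

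**Proof.** Let $x(\lambda)$ be the minimizer of $\sum\lambda_qf^q$ for a probability vector $\lambda$. This is a rational function of $\lambda$. By Lemma 2.1 all Pareto sets are compact and semialgebraic, and they increase with the set of objectives. In particular every determining set contains all essential objectives. Write $P=\mathcal X_{Par}$.

Let $\mathcal I,\mathcal I'\subseteq\mathcal Q$ be nonempty and let $q\in\mathcal I\setminus\mathcal I'$. Consider the triples $(c,\lambda,\lambda')$ in which $\lambda,\lambda'$ are supported in $\mathcal I,\mathcal I'$, $\lambda_q>0$ and $x(\lambda)=x(\lambda')$. The point $x(\lambda')$ does not depend on $c_q$. So the equation $\sum\lambda_j(H_jx(\lambda')-c_j)=0$ determines $c_q$ from the remaining data. The triples thus form a semialgebraic set of dimension at most $(Q-1)n+|\mathcal I|+|\mathcal I'|-2$. For almost all $c$ and all such $\mathcal I,\mathcal I',q$ it follows that

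$$\dim\big(\{x(\lambda):\operatorname{supp}\lambda\subseteq\mathcal I,\ \lambda_q>0\}\cap\mathcal X_{Par}(\mathcal I')\big)\le|\mathcal I|+|\mathcal I'|-2-n .\tag{6}$$

A negative bound means that the set is empty.

If $Q\le n$, apply (6) with $\mathcal I=\{q\}$ and $\mathcal I'=\mathcal Q\setminus\{q\}$. It shows that every objective is essential, and we are done.

Let $Q>n$ and let $x_1$ minimize $f^1$. The derivatives of $x(\lambda)$ at the first vertex of the simplex along its edges are $-H_1^{-1}\nabla f^q(x_1)$, $q\ge2$. For almost all $c$ they span $\mathbb R^n$. The rational map $x(\lambda)$ then has rank $n$ on a dense subset of the simplex. Hence $P$ is the closure of its interior.

Let $\mathcal J$ be an inclusion-minimal determining set. Since $P$ has interior points, $|\mathcal J|\ge2$. Suppose that some $q\in\mathcal J$ is nonessential.

By minimality there is $y\in P\setminus\mathcal X_{Par}(\mathcal J\setminus\{q\})$. Some $y'$ is better than $y$ in all objectives of $\mathcal J\setminus\{q\}$. By convexity, $y'$ is also better in these objectives than every point of the ray $y+\mathbb R_{\ge0}(y-y')$. This ray meets the boundary $\partial P$. So there is an open ball $V$, centred on $\partial P$, which misses $\mathcal X_{Par}(\mathcal J\setminus\{q\})$.

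Let $x\in V\cap\partial P$ and let $\mathcal K$ be any determining set. The origin lies in $\operatorname{conv}\{\nabla f^j(x):j\in\mathcal K\}$. It is not an interior point of this polytope, since otherwise $x$ would be interior to $P$. By Carathéodory's theorem in a supporting hyperplane, $x\in\mathcal X_{Par}(\mathcal I)$ for some $\mathcal I\subseteq\mathcal K$ with $|\mathcal I|\le n$.

Apply this to $\mathcal K=\mathcal J$ and to $\mathcal K=\mathcal Q\setminus\{q\}$. In the first case $f^q$ has positive weight, by the choice of $V$. Now (6) gives $\dim(V\cap\partial P)\le n-2$.

However, $V$ contains both interior and exterior points of $P$, so $\partial P$ disconnects $V$. A closed semialgebraic set of dimension at most $n-2$ cannot do this. Hence all objectives in $\mathcal J$ are essential. □

## 5 Illustrative Examples

**Example 5.1** Apply Theorem 3.1 to

$$c_1(t)=\max\{0,t\},\qquad c_2(t)=\max\{0,-t\},\qquad c_3(t)=|t| .$$

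Each of $f^1,f^2,f^3$ is nonessential. The essential objectives $f^+,f^-$ do not determine the Pareto set, in contrast with Theorem 4.2. Deleting $f^3$ leaves four objectives, all of them essential. Deleting $f^1$ and $f^2$ instead leaves a determining set of size $\kappa=3$.

**Example 5.2** Let $x=(t,z_1,z_2,\zeta)\in\mathbb R^4$ and $|\omega|\le\frac14$. Let $b^1,\dots,b^4$ and $f^0$ be half the squared distances to

$$(21,0,0,0),\quad(-3,-24,0,0),\quad(-3,0,-24,0),\quad(-3,0,0,0),\quad(0,0,0,\tfrac12),$$

respectively, and let

$$f^1=\tfrac12\|x\|^2-\zeta-\tfrac1{25}z_1(t-\tfrac12-\omega),\qquad f^2=\tfrac12\|x\|^2-\zeta-\tfrac1{25}z_2(\tfrac12-\omega-t).$$

This is the construction of Lemma 4.3 for $A_1(t)=(t-\frac12-\omega,\,0)$ and $A_2(t)=(0,\,\frac12-\omega-t)$. Some vector works at $t$ exactly when $|t-\frac12|\ge\omega$.

For $\omega\le0$ the objective $f^0$ is nonessential. Yet it is not a linear combination of the others, even up to a constant. The terms $z_1t$ and $z_2t$ exclude $f^1$ and $f^2$, and the $b^i$ have no term linear in $\zeta$.

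For $\omega>0$ the objective $f^0$ is essential, although its own minimizer remains Pareto optimal when it is deleted. The point $(\frac12,0,0,\frac14)$ is lost, and all lost points lie in the slab $|t-\frac12|<\omega$.

**Example 5.3** Let $\Psi$ be $(2s^2-1>0)\vee(1-2s^2>0)$, with a dummy variable $y$. The good values are $s=\pm1/\sqrt2$. The proof of Theorem 4.1 gives a quadratic problem on a box with rational data and $\kappa^*=n+r$. Any $\kappa^*$ convex combinations with the same Pareto set yield a cover with one vector in each group. By the proof of Lemma 4.1, this cover has $\sigma^+=\pm1/\sqrt2$. The smallest number of weighted sums can therefore be attained only with irrational weights.

## 6 Conclusions and Future Research

We have determined the complexity of recognizing nonessential objectives for linear and for strongly convex quadratic problems. In the linear case the difficulty begins at three criteria, and selecting a smallest determining set lies one level higher in the polynomial hierarchy. In the quadratic case, the test and the search for a smallest set of weighted sums on a box are complete for the first two levels of the theory of the reals. Generic unconstrained quadratic problems have a unique minimal determining set, which is found by $Q$ tests.

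All hardness results need an unbounded number of variables and concern exact preservation of the Pareto set. They do not apply to planar location problems. They also do not exclude approximation in objective space, which is possible for linear problems with a fixed number of criteria [20].

Several questions remain. We have not determined the exact complexity of $\kappa^*$ for linear problems or of $\kappa$ for quadratic problems. We do not know whether the box in Theorem 4.1 can be replaced by $\mathbb R^n$. It would also be useful to extend Theorem 4.2 to the sum and maximum objectives of location theory.
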